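# Finite-Time Distributed Estimation with Locally Designed Gains: Which Bounded-Degree Coupling Structures Allow It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the partition-based estimator for time-varying interconnected systems on graphs of bounded degree. Each gain must be computed deterministically from the graph and from the system matrices within a fixed radius. We consider all systems whose error transition can be annihilated in a given number of steps by bounded, centrally computed gains. We ask for a radius that is independent of the coupling strength, and for a radius and a covariance bound that are independent of the network size and the subsystem dimensions. These exist for every number of steps if and only if the graphs are *sweepable*, which is a pursuit condition on the graphs alone. Local gains then also annihilate the error transition in bounded time. Sweepable classes include the hereditarily hyperfinite ones, such as lattices and planar graphs, and also a family of cubic graphs that is not hyperfinite. Expanders are not sweepable. On one family of networks, a logarithmic radius is necessary even for time-invariant subsystems of dimension at most three.

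## I. Introduction

In partition-based estimation, each subsystem predicts its state from the estimates of its neighbors and corrects the prediction with its own measurement. The iteration is local. Choosing the gains is a global problem, because the estimation errors remain coupled.

Local designs have been obtained from small-gain conditions [2], [3] and from sequential decompositions of matrix inequalities [4]. Zhang, Chen, Yu and Ho [1] asked for a design that restricts neither the structure nor the strength of the couplings. They split a centralized one-step contraction condition into conditions on pairs of neighbors, and offset strong couplings by making $\|I-K_iC_i\|$ small. That norm is at least one whenever $C_i$ has a kernel. With partial measurements, one must in general allow the error to contract over several steps. The gains of different subsystems then multiply one another, and the centralized condition is no longer convex. This raises the question of which coupling structures still allow a local design.

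Several earlier results bear on this question. The cost of limited model information is studied in [5], [6], and the information limits of stability certificates in [7]. Near-optimal local controllers for linear-quadratic problems are constructed in [8], [9] on graphs of subexponential growth. Finite-time convergence under memoryless time-varying gains was studied for single-input single-output plants in [10].

The closest idea is due to Hutchcroft, Rospuskova and Tamuz [11]. They show that agents with local information can agree on an unbiased sign across almost all links exactly on hyperfinite graphs. These are the graphs that fall into bounded pieces when a small fraction of the links is cut. One might therefore expect hyperfiniteness to be the limit of local gain design. For finite-time estimation we show that the limit lies strictly further out, and we determine it. The contributions, all for graphs of bounded degree and deterministic designs that know the graph, are as follows.

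- **Distributed stability conditions.** We give conditions on bounded clusters that are feasible whenever the centralized multi-step condition is. On sweepable graphs they preserve finite-time convergence at every coupling strength (Theorem 1).
- **Exact characterization.** Without sweepability, no fixed radius gives a covariance bound at every coupling strength that is uniform in network size and subsystem dimension (Theorems 2 and 3). This direction uses parameters that are revealed online.
- **Admissible coupling structures.** Hereditarily hyperfinite classes are sweepable, expanders are not, and some sweepable classes are not hyperfinite (Propositions 1 and 2, Theorem 4). A time-invariant example requires a logarithmic radius (Theorem 5).

*Notations:* $\|\cdot\|$ is the spectral norm, and $X\ge Y$ means that $X-Y$ is positive semi-definite. Graph distance is $d(i,j)$, and $B(i,r)=\{j:d(i,j)\le r\}$. The projection onto the states of the subsystems in a set $U$ is $\Pi_U$. We use the Lovász local lemma [16] in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $q$ of the events, itself included. If $epq\le1$, then with positive probability none occurs.

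## II. Problem Formulation

### A. Time-varying Interconnected System Model

Let $G=(V,E)$ be a connected undirected graph with $l\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Thus $|B(i,r)|\le\Delta^{r+1}$. A *class* is a family of such graphs with a common $\Delta$. Subsystem $i\in V$ is

$$
x_i(k+1)=\sum_{j\in B(i,1)}A_{ij}(k)x_j(k)+w_i(k),\qquad y_i(k)=C_i(k)x_i(k)+v_i(k). \tag{1}
$$

The dimensions are arbitrary, and any block may vanish. The noises are white. The noises and the initial estimation error have zero mean and identity covariance, and are mutually uncorrelated.

The *data* of subsystem $i$ at time $k$ are $\theta_i(k)=\big(C_i(k),(A_{ij}(k-1))_j\big)$, and $\theta(k)=(\theta_i(k))_{i\in V}$. A *model* is a sequence of nonempty sets $\Theta(k)$, $k\ge1$. Every sequence with $\theta(k)\in\Theta(k)$ for all $k$ is *admissible*.

**Remark 1.** Singleton sets describe a plant that is known in advance, such as a time-invariant one. Larger sets describe parameters that are learned as they occur.

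### B. Problem of Interest

We use the estimator of [1]:

$$
\hat x_i^p(k)=\sum_{j\in B(i,1)}A_{ij}(k-1)\hat x_j(k-1),\qquad
\hat x_i(k)=\hat x_i^p(k)+K_i(k)\big[y_i(k)-C_i(k)\hat x_i^p(k)\big]. \tag{2}
$$

Let $A=[A_{ij}]$, $C=\mathrm{diag}\{C_i\}$ and $K=\mathrm{diag}\{K_i\}$. Put

$$
F(k)=(I-K(k)C(k))A(k-1),\qquad \Phi(k,s)=F(k)\cdots F(s+1).
$$

The error covariance is

$$
P(k)=\Phi(k,0)\Phi(k,0)^{\mathrm T}+\sum_{s=1}^k\Phi(k,s)\Sigma(s)\Phi(k,s)^{\mathrm T}, \tag{3}
$$

where $\Sigma=(I-KC)(I-KC)^{\mathrm T}+KK^{\mathrm T}$. Its diagonal blocks are $P_i(k)$. Given $N$, *epoch* $t$ consists of the times $(t-1)N<k\le tN$, and $\Psi_t=\Phi(tN,(t-1)N)$.

**Definition 1 (Centralized solvability).** Let $\alpha\ge1$ and $0\le\rho<1$. A model is *$(N,\rho,\alpha)$-solvable* if all its blocks $A_{ij}$ and $C_i$ have norm at most $\alpha$, and $K(k)$ can be chosen as a function of $\theta(1),\dots,\theta(k)$ so that

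$$
\|K_i(k)\|\le\alpha,\qquad \|\Psi_t\|\le\rho \tag{4}
$$

for all $i,k,t$ and all admissible data.

The centralized condition of [1, Proposition 1] is the case $N=1$. The case $\rho=0$ is finite-time convergence, in which the error depends only on recent noise.

**Definition 2 (Local rule).** An *$r$-local rule* on $G$ computes $K_i(k)$ deterministically from $G,i,k,N,\rho,\alpha$ and from the restrictions to $B(i,r)$ of the sets $\Theta(s)$, $s\ge1$, and of the data $\theta(1),\dots,\theta(k)$.

**Remark 2.** The topology is known offline, and data within distance $r$ are available without delay. For a plant known in advance, these data can also be exchanged offline. Estimates are exchanged only between neighbors, as in (2).

We address two problems.

1. **Distributed stability conditions:** find local conditions that are feasible whenever (4) is, and that bound the error covariance independently of $l$.
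2. **Admissible coupling structures:** determine the classes on which, for each $N$, one radius serves all $(N,0,\alpha)$-solvable models, however large $\alpha$ is.

## III. Main Results

### A. Distributed Stability Conditions

The parts of a partition of $V$ are called *clusters*. A vertex $i$ is *$R$-interior* if $B(i,R)$ lies in one cluster. An *$R$-trail* is a sequence of vertices with $d(i_t,i_{t+1})\le R$.

**Definition 3 (Sweep).** An *$(R,D,T)$-sweep* of $G$ is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_T$ with two properties:

- any two vertices of a cluster are within distance $D$;
- for every $R$-trail $i_1,\dots,i_T$, some $i_t$ is $R$-interior in $\mathcal P_t$.

It has *multiplicity* $\mu\ge1$ if every trail has at least $\mu$ such indices $t$. A class is *sweepable* if for every $R$ there are $D$ and $T$ such that each of its graphs has an $(R,D,T)$-sweep.

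This is a search for an invisible intruder, in the tradition of [15]. Here the number of clusters is unrestricted, while their diameter and the duration of the search are bounded.

Repeat an $(N,D,T)$-sweep periodically, using $\mathcal P_t$ in epoch $t$. For a cluster $U\in\mathcal P_t$, let $U^\circ=\{i:B(i,N)\subseteq U\}$. Block row $i$ of $\Psi_t$ is supported in $B(i,N)$ and involves only data and gains in that ball. Hence the following condition involves only $U$.

**(C)** During epoch $t$, the gains in $U$ are causal functions of the data of $U$ in that epoch, and for all admissible data

$$
\|K_i(k)\|\le\alpha\quad(i\in U),\qquad \|\Pi_{U^\circ}\Psi_t\|\le\rho .
$$

Put $\gamma=(\Delta+1)\alpha(1+\alpha^2)$. When all blocks and gains have norm at most $\alpha$, we have $\|F(k)\|\le\gamma$ and $\|\Sigma(k)\|\le\gamma^2$.

**Theorem 1 (Distributed stability conditions).** Let $G$ have an $(N,D,T)$-sweep of multiplicity $\mu$, and let the blocks of the model have norm at most $\alpha$.

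1. If the model is $(N,\rho,\alpha)$-solvable, then (C) is feasible for every cluster and epoch.
2. If every cluster uses any solution of (C), then for all $q\ge0$ and all admissible data

$$
\|\Phi((q+1)NT,qNT)\|\le\lambda:=2^T\rho^{\mu}\gamma^{N(T-\mu)}. \tag{5}
$$

If moreover $\lambda<1$, then for all $k$

$$
\|P(k)\|\le \frac{2NT\gamma^{4NT+2}}{1-\lambda^2}. \tag{6}
$$

**Proof.** For part 1, fix admissible data for the times before the epoch. For each time $k$ in the epoch and each possible value of the data of $U$, fix an extension to an element of $\Theta(k)$. Feed these extensions to the centralized design and retain its gains in $U$. The extended sequence is admissible, so it satisfies (4). The rows of $\Psi_t$ indexed by $U^\circ$ are the same for the extended and the true data. This gives (C).

For part 2, let $\Pi_t$ project onto all $N$-interior vertices of $\mathcal P_t$. The matrices $\Pi_{U^\circ}\Psi_t$ of different clusters have disjoint row supports and disjoint column supports. Therefore

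$$
\|\Pi_t\Psi_t\|\le\rho,\qquad \|(I-\Pi_t)\Psi_t\|\le\gamma^N .
$$

Write each $\Psi_t$ as the sum of these two matrices, and expand $\Psi_T\cdots\Psi_1$ into $2^T$ products. If a product is nonzero, there is an $N$-trail that is interior at exactly the indices where the factor $\Pi_t\Psi_t$ was chosen. There are at least $\mu$ such indices. This proves (5) for $q=0$, and the other periods are identical.

An interval of length $j$ consists of at least $\max\{0,\lfloor j/(NT)\rfloor-1\}$ full periods and at most $2NT$ further steps. Inserting the resulting bounds on $\Phi$ into (3) and summing gives (6). ∎

> **Algorithm 1: Local gain design**
>
> 1. Offline, choose an $(N,D,T)$-sweep from the graph alone.
> 2. In epoch $t$, the members of each cluster of $\mathcal P_t$ share their model sets and data.
> 3. Each cluster selects a solution of (C) by a fixed convention. If none exists, it reports that the model is not $(N,\rho,\alpha)$-solvable.
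> 4. Each subsystem runs (2) with the selected gains.

**Remark 3.** Algorithm 1 is a $D$-local rule, and neighboring clusters need not choose compatible solutions. For $\rho=0$, neither the radius $D$ nor the settling period $NT$ depends on $\alpha$. Exact annihilation is not needed for stability, since (6) holds whenever $\rho<2^{-T}\gamma^{-N(T-1)}$. For a plant known in advance, (C) is a polynomial feasibility problem whose size is independent of $l$. It is nonconvex in general.

### B. Necessity of Sweepability

A local rule need not use clusters, and it may use very large gains or cancel errors that arrive along different routes. The next theorem shows that a successful rule nevertheless yields a sweep.

**Theorem 2.** For all $R,r\ge1$ there is $\alpha=\alpha(\Delta,R,r)$ with the following property. Put $N=3R+13$. If $G$ has no $(R,2r+10,T)$-sweep, then there is an $(N,0,\alpha)$-solvable model on $G$ such that every $r$-local rule gives

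$$
\max_i\|P_i(NT)\|\ge4^T
$$

for some admissible data. The subsystem dimensions depend only on $\Delta,R,r$ and $T$.

Call a square matrix $X$ *$(\tau,\kappa)$-close* if $X-I$ has at most $\kappa$ singular values larger than $\tau$. Equivalently, $\operatorname{rank}(X-Y)\le\kappa$ for some $Y$ with $\|Y-I\|\le\tau$. A *sign matrix* is a diagonal matrix with entries $\pm1$. The following lemma is proved in the Appendix.

**Lemma 1.** All matrices below are $n\times n$.

1. Let $1\le q\le p$. If $L_aM_a$ and $L_{a-1}M_a$ are $(1/(16p),\kappa)$-close for $a=1,\dots,q$, then $L_0M_q$ is $(1/2,2p\kappa)$-close.
2. For fixed $X$ and a uniformly random sign matrix $\Lambda$, the probability that $X\Lambda$ is $(1/2,n/8)$-close is at most $e^{-n/8}$.

**Proof of Theorem 2.** We build a model in which cancelling the error requires nearby gains to agree on hidden signs. The regions of agreement will be the clusters.

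*Step 1: The model.* Let $J$ be a maximal independent set. For each $j\in J$, fix a neighbor $\bar j\notin J$. For each $i\in V$, fix $\pi(i)\in J\cap B(i,1)$. For $j,m\in J$, write $j\approx m$ if $d(j,m)\le3$, including $j=m$. Set

$$
p=\Delta^{2r+9},\quad \tau=\frac1{16p},\quad \beta=\Delta^7,\quad
n_{T+1}=n_*,\quad \kappa_t=\beta n_{t+1},\quad n_t=16p\kappa_t ,
$$

where $n_*=n_*(\Delta,r)$ is chosen in Step 2.

States are divided into registers. Suppose that a subsystem is to form a linear combination of registers stored within distance $q$. This can be done in $q$ steps of (1). The first $q-1$ steps copy the registers along fixed shortest paths, waiting if necessary, and the last step forms the combination. The coefficients appear only in the data of the destination at the last step. Coordinates that are no longer needed are discarded, and $C_i=0$ unless stated otherwise.

Epoch $t\le T$ begins with a register $u_m\in\mathbb R^{n_t}$ at $\bar m$ for each $m\in J$. We describe its steps by their effect on the noise-free error $\Phi(k,0)\tilde x(0)$, where $\tilde x(0)$ is the initial error.

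- **Steps 1–5.** Keep the $u_m$, and form $b_j=\sum_{m\approx j}Z_jZ_mu_m$ at $\bar j$. The set $\Theta(k)$ at step 5 allows all families $(Z_j)_{j\in J}$ of sign matrices.
- **Step 6.** Move $u_m$ to $m$, which measures it. The update turns it into $S_mu_m$, where $I-S_m$ is the corresponding block of the gain.
- **Steps 7–9.** Form $\sum_{m\approx j}S_mu_m$ at $j$, which measures it at step 9. The update multiplies it by a matrix $S'_j$.
- **Step 10.** Subtract $b_j$, which has been kept at $\bar j$. This gives, at $j$,

$$
\xi_j=\sum_{m\approx j}W_{jm}u_m,\qquad W_{jm}=S'_jS_m-Z_jZ_m. \tag{7}
$$

- **Steps 11 to $N$.** Form $u_m^+=(2/\tau)Q_m^{\mathrm T}\xi_{j(m)}\in\mathbb R^{n_{t+1}}$ at $\bar m$, and set all other coordinates to zero. The set $\Theta(k)$ at the last step allows all choices of $j(m)\in J\cap B(m,3R+2)$ and of $Q_m$ with $\|Q_m\|\le1$.

After epoch $T$, let $A=0$. At steps 6 and 9, a measuring subsystem holds no other register that is later read. Hence (7) holds for arbitrary gains.

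The number of registers per subsystem is bounded in terms of $\Delta$ and $R$, and every coefficient has norm at most $2/\tau$. All blocks therefore have norm at most some $\alpha(\Delta,R,r)\ge2$. A centralized design reads the products $Z_jZ_m$ at step 5, picks sign matrices consistent with them, and takes $S_m=S'_m=Z_m$. Its gains have norm at most 2 and give $\Psi_t=0$. The model is thus $(N,0,\alpha)$-solvable.

Now fix an $r$-local rule. We choose the data epoch by epoch.

*Step 2: Choosing the signs.* Suppose that the data before epoch $t$ are fixed. For $j,m\in J$, put

$$
X_{jm}=(Z_jS'_j)(S_mZ_m).
$$

The matrices $S_m$ and $S'_m$ depend on the new signs only through products of pairs of sign matrices indexed in $B(m,r+4)$.

Draw the $Z_j$ independently and uniformly. Consider a pair with

$$
2r+8<d(j,m)\le2r+11. \tag{8}
$$

Multiply all sign matrices indexed in $B(m,r+4)$ by an independent uniform sign matrix $\Lambda$. This preserves their joint law and leaves $S_m$, $S'_j$ and $Z_j$ unchanged. It replaces $X_{jm}$ by $X_{jm}\Lambda$. By Lemma 1, $X_{jm}$ is $(1/2,n_t/8)$-close with probability at most $e^{-n_*/8}$.

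This event depends only on signs indexed in $B(j,3r+15)$. It is therefore mutually independent of all but a number of such events bounded in terms of $\Delta$ and $r$. For $n_*$ large enough, the local lemma gives signs for which no pair satisfying (8) has $X_{jm}$ $(1/2,n_t/8)$-close. Fix these signs.

*Step 3: Extracting a partition.* Call a pair $(j,m)$ with $j\approx m$ *defective* if $X_{jm}$ is not $(\tau,\kappa_t)$-close. Since $X_{jm}-I=Z_jW_{jm}Z_m$, this means that $W_{jm}$ has more than $\kappa_t$ singular values larger than $\tau$. *Link* $j\approx m$ if none of $(j,j),(j,m),(m,j),(m,m)$ is defective.

Every component of the link graph has diameter at most $2r+8$ in $G$. Otherwise, take a simple path of links that starts at some $j$ and stops at its first vertex $m$ outside $B(j,2r+8)$. It has at most $p$ links, and $(j,m)$ satisfies (8). By Lemma 1, $X_{jm}$ is $(1/2,2p\kappa_t)$-close. Since $2p\kappa_t=n_t/8$, this contradicts Step 2.

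Group the vertices $i\in V$ by the component of $\pi(i)$. This gives a partition $\mathcal P_t$ with cluster diameters at most $2r+10$. If $i$ is not $R$-interior, some edge inside $B(i,R)$ joins two clusters. The images of its ends under $\pi$ are within distance 3 and are not linked. Thus

$$
i\text{ is not }R\text{-interior}\ \Longrightarrow\ B(i,R+1)\text{ contains a defective pair}. \tag{9}
$$

*Step 4: Amplifying the error.* Let $J_1=J$. Call $j$ a *source* in epoch $t$ if $(j,m)$ is defective for some $m\in J_t$. Let $J_{t+1}$ consist of the elements of $J$ within distance $3R+2$ of a source. We maintain two properties at the start of epoch $t$:

- $\operatorname{Cov}(u_m)\ge4^{t-1}I$ for $m\in J_t$;
- $u_m$ and $u_{m'}$ are uncorrelated when $0<d(m,m')\le6$.

Both hold for $t=1$, because $P(0)=I$. If they hold for $t$, the terms in (7) are uncorrelated. For a source $j$ and its defective partner $m\in J_t$, it follows that

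$$
\operatorname{Cov}(\xi_j)\ge4^{t-1}W_{jm}W_{jm}^{\mathrm T}.
$$

Hence there is a subspace $\mathcal L_j$ of dimension larger than $\beta n_{t+1}$ on which $\operatorname{Var}(q^{\mathrm T}\xi_j)\ge4^{t-1}\tau^2\|q\|^2$.

Set $Q_m=0$ for $m\notin J_{t+1}$. Treat the elements $m\in J_{t+1}$ in turn, letting $j(m)$ be a source within distance $3R+2$. Require $q^{\mathrm T}\xi_{j(m)}$ to be uncorrelated with every previously chosen $u^+_{m'}$ with $d(m,m')\le6$. This imposes at most $(\beta-1)n_{t+1}$ linear constraints on $q$. So $n_{t+1}$ orthonormal vectors in $\mathcal L_{j(m)}$ satisfy them, and we take these as the columns of $Q_m$. Then $\operatorname{Cov}(u_m^+)\ge4^tI$, and both properties hold for $t+1$.

*Step 5: A surviving trail.* By assumption, $\mathcal P_1,\dots,\mathcal P_T$ is not a sweep. Some $R$-trail $i_1,\dots,i_T$ is therefore never interior. By (9), there is a defective pair $(j_t,m_t)$ in $B(i_t,R+1)$ for each $t$, and $d(j_t,m_{t+1})\le3R+2$. Induction gives $m_t\in J_t$ for all $t\le T$, so $j_T\in J_{T+1}$. The corresponding register has covariance at least $4^TI$. By (3), the noises can only increase it. ∎

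**Theorem 3 (Exact characterization).** For a class $\mathcal G$ of bounded degree, the following are equivalent.

(a) $\mathcal G$ is sweepable.

(b) For every $N$ there are $r$ and $T$ such that each $G\in\mathcal G$ has an $r$-local rule giving $\|K_i(k)\|\le\alpha$ and $\Phi((q+1)NT,qNT)=0$ for all $i,k,q$.

(c) For every $N$ there are $r$ and a finite function $\delta(\alpha)$ such that each $G\in\mathcal G$ has an $r$-local rule giving $\|P_i(k)\|\le\delta(\alpha)$ for all $i,k$.

In (b) and (c), the conclusion is required for every $\alpha$, every $(N,0,\alpha)$-solvable model of any subsystem dimensions, and all admissible data.

**Proof.** Theorem 1 with $\rho=0$ shows that (a) implies (b). The derivation of (6) shows that (b) implies (c). Assume (c), and let $R$ be given. Take $r\ge1$ and $\delta$ for $N=3R+13$, take $\alpha$ from Theorem 2, and choose $T$ with $4^T>\delta(\alpha)$. By Theorem 2, every $G\in\mathcal G$ has an $(R,2r+10,T)$-sweep. ∎

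### C. Sweepable Coupling Structures

A family of graphs is *hyperfinite* if for every $\epsilon>0$ there is $s$ such that deleting at most $\epsilon|V|$ edges from any member leaves components of at most $s$ vertices. A class is *hereditarily hyperfinite* if the family of all its subgraphs is hyperfinite. This is equivalent to Yu's property A. It holds for planar graphs of bounded degree and for classes of uniformly subexponential growth [12]. The next proposition is proved in the Appendix.

**Proposition 1.** Let $\mathcal G$ be hereditarily hyperfinite. For every $R$ and $\phi\in(0,1)$, there are $D$ and $T$ such that each $G\in\mathcal G$ has an $(R,D,T)$-sweep of multiplicity at least $(1-\phi)T$.

On such classes, any centralized contraction suffices if the radius may depend on the coupling strength.

**Corollary 1.** Let $\mathcal G$ be hereditarily hyperfinite. For all $N$, $\alpha$ and $\rho<1$, there are $r$ and $\delta$ such that each $G\in\mathcal G$ has an $r$-local rule giving $\|P(k)\|\le\delta$ for all $k$ on every $(N,\rho,\alpha)$-solvable model.

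**Proof.** Such a model is $(qN,\rho^q,\alpha)$-solvable for every $q$, so we may assume $\rho=1/8$. Choose $\phi$ with $(8\gamma^N)^\phi\le2$. Proposition 1 and (5) give $\lambda\le2^{-T}$, and (6) applies. ∎

An *expander family* has $l\to\infty$ and a constant $h>0$ such that every $X\subseteq V$ has at least $h\min\{|X|,l-|X|\}$ neighbors outside $X$.

**Proposition 2.** No expander family is sweepable.

**Proof.** Choose $R=R(h)\ge1$ so that the $R$-neighborhood of any set of at least $hl/2$ vertices misses at most $hl/2$ vertices. For fixed $D$ and large $l$, every cluster has at most $l/2$ vertices. Applying expansion to the complement of each cluster shows that at least $hl$ vertices are not interior. By induction on $t$, at least $hl/2$ vertices are endpoints of trails $i_1,\dots,i_t$ that are never interior. ∎

We now show that sweepability is strictly weaker than hereditary hyperfiniteness. For a finite graph $H$, possibly disconnected, let $\widehat H$ have vertex set $V(H)\times\mathbb Z_2^{E(H)}$. For each edge $e=ij$ and each $x$, join $(i,x)$ to $(j,x+\mathbf 1_e)$. This is a covering graph of $H$. Put $G_1=K_4$, and let $G_{n+1}$ be a component of $\widehat{G_n}$. Iterated covers of this kind were used by Arzhantseva, Guentner and Špakula [14] to separate property A from coarse embeddability in Hilbert space. The point to be proved here is that they can be swept.

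**Theorem 4.** The class of cubic graphs $\{G_n\}$ is sweepable and is not hyperfinite.

**Proof.** A cycle of $\widehat H$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a cycle of $H$. The girth therefore at least doubles from $G_n$ to $G_{n+1}$. Once it exceeds $s$, components of at most $s$ vertices are trees, and they retain fewer than $l$ of the $3l/2$ edges. The class is not hyperfinite.

*Claim.* If $H$ has girth larger than $6R$, there are vertex sets $W_1,\dots,W_T$ of $\widehat H$, with $T=2^{|E(H)|}$, such that each $W_t$ induces a forest and every $R$-trail is *caught*, meaning that $B(i_t,R)\subseteq W_t$ for some $t$.

We use induction on $|E(H)|$. If there are no edges, let $W_1$ contain all vertices. Otherwise, fix an edge $e$. The sets $Y_a=\{(i,x):x_e=a\}$, $a=0,1$, induce copies of $\widehat{H-e}$. The edges between them are exactly the lifts of $e$.

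Distinct lifts of $e$ are at distance at least $6R$. Indeed, a shortest path between them, extended by one of the lifts if necessary, projects to a nontrivial closed non-backtracking walk in $H$.

Let $O_a$ consist of the vertices of $Y_{1-a}$ within distance $3R$ of $Y_a$. It is the union of the balls of radius $3R-1$ in $Y_{1-a}$ around the ends of the lifts. By the girth and distance bounds, these balls induce trees that are disjoint and mutually nonadjacent. Each is joined to $Y_a$ by exactly one edge.

Let $W^a_1,\dots,W^a_{T/2}$ be the sets given by induction in $Y_a$. Then $W^a_t\cup O_a$ induces a forest. Use these sets first for $a=0$ and then for $a=1$.

Consider a trail that is not caught in phase $a$. Any vertex $i$ with $R<d(i,Y_a)\le2R$ has $B(i,R)\subseteq O_a$, so the trail avoids these vertices. Its distance to $Y_a$ changes by at most $R$ per move. That distance is therefore at most $R$ throughout the phase, or larger than $2R$ throughout.

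In the first case, all balls $B(i_t,R)$ lie in $Y_a\cup O_a$. Let $\sigma$ collapse each tree of $O_a$ onto its point of attachment and fix $Y_a$. It sends adjacent vertices to equal or adjacent vertices. Hence $\sigma(i_t)$ is an $R$-trail in the graph $Y_a$, and

$$
B(i_t,R)\cap Y_a\subseteq B_{Y_a}(\sigma(i_t),R).
$$

By induction, the right side lies in $W_t^a$ for some $t$. The trail is then caught, a contradiction.

An uncaught trail must therefore end phase 0 at distance larger than $2R$ from $Y_0$, and begin phase 1 inside $Y_0$. One move cannot do this, which proves the claim.

Given $R$, choose $n$ so that $G_n$ has girth larger than $6R$, and restrict the sets of the claim to $G_{n+1}$. For $m\ge n+1$, take their preimages under the covering $G_m\to G_{n+1}$. Trails project to trails, so every trail is still caught. Covers of trees are trivial, so each component of a preimage has at most $D=|V(G_{n+1})|$ vertices. Take these components and the remaining single vertices as clusters. Since balls are connected, this is an $(R,D,T)$-sweep, with $D$ and $T$ independent of $m$. For $m\le n$, one cluster suffices. ∎

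**Remark 4.** On the large members of this class, every partition of the sweep cuts at least a third of all links. Algorithm 1 still annihilates the error transition of every $(N,0,\alpha)$-solvable model. It needs the gains to agree only once along each trail.

## IV. Illustrative Examples

### A. Lattices

Let $G$ be a box in $\mathbb Z^\nu$, and put $a=(\nu+2)N$. For $t=1,\dots,\nu+1$, cut in every coordinate along the hyperplanes at positions $ta+\tfrac12$ modulo $(\nu+1)a$.

A vertex that is not $N$-interior has a coordinate at distance less than $N$ from a cut. Along an $N$-trail of length $\nu+1$, each coordinate varies by at most $\nu N$. Cuts of different epochs are at least $a$ apart, so each coordinate is near a cut in at most one epoch. The trail is therefore interior in some epoch.

Thus a centralized settling period $N$ becomes $(\nu+1)N$, with radius at most $\nu(\nu+1)(\nu+2)N$. For a chain, radius $6N$ gives settling period $2N$, at any length and any coupling strength.

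### B. A Time-invariant Obstruction

Theorem 2 covers every class that is not sweepable, at the price of online parameters, strong couplings and large subsystems. On suitable graphs none of these is needed.

**Theorem 5.** There are $c>0$ and graphs of bounded degree with $l\to\infty$ that have the following property. For every $r$-local rule with $r\le c\ln l$, some time-invariant plant with subsystem dimensions at most 3 is $(5,0,2)$-solvable by constant gains, while the rule gives $\sup_{i,k}\|P_i(k)\|\ge l^c$.

**Proof.** Let $a_1,a_2,b_0,b_1,b_2$ freely generate a subgroup of $SL_2(\mathbb Z)$. For a prime $p$, let $\Gamma=SL_2(\mathbb F_p)$ and $n=|\Gamma|$. By Bourgain and Gamburd [17], for any two free generators $x,y$ of a subgroup of $SL_2(\mathbb Z)$ there is $h>0$ such that

$$
|X\cup Xx\cup Xy|\ge|X|+h\min\{|X|,n-|X|\} \tag{10}
$$

for all large $p$ and all $X\subseteq\Gamma$. Fix $h\le1$ valid for $(a_1,a_2)$ and for $(b_1b_0^{-1},b_2b_0^{-1})$.

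Let $\mathcal A=\{1,a_1^{\pm1},a_2^{\pm1}\}$, and let $\mathcal B$ be the set of positive words of length $L$ in $b_0,b_1,b_2$. By (10), we can fix $L$ so that $X\mathcal B$ misses at most $hn/40$ elements whenever $|X|\ge hn/8$.

Each $g\in\Gamma$ carries three subsystems, so $l=3n$. Two have measured scalar states $\xi_g$ and $\zeta_g$. The third has the unmeasured state $(u_g,u'_g,u''_g)$. Given $z\in\{\pm1\}^\Gamma$, let

$$
\begin{aligned}
\xi_g^+&=u_g, & \zeta_g^+&=\sum_{a\in\mathcal A}\xi_{ga},\\
(u'_g)^+&=u_g, & (u''_g)^+&=\sum_{a\in\mathcal A}z_gz_{ga}u'_{ga},\\
u_g^+&=2\sum_{b\in\mathcal B}\big(\zeta_{gb^{-1}}-u''_{gb^{-1}}\big).
\end{aligned}
$$

The coupling graph has bounded degree and does not depend on $z$. In the error dynamics, the gains multiply the first two equations by scalars $s_g$ and $s'_g$. A round of three steps applies to $u$ the matrix with entries

$$
W_{jm}=s'_js_m-z_jz_m\qquad(m\in j\mathcal A),
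$$

and then sends entry $j$ to every $jb$, $b\in\mathcal B$, with weight 2. The constant choice $s=s'=z$ gives $F^5=0$.

It suffices to treat $r=\lfloor c\ln l\rfloor$. Draw $z$ uniformly, and in each round put $f_g=z_g\operatorname{sgn}s_g$, with $\operatorname{sgn}0=1$. The plant is unchanged by $z\mapsto-z$, so $f_g$ has mean zero. By locality, $n^{-1}\sum_gf_g$ has variance at most $C^r/n$ for a constant $C$. For small $c$, Chebyshev's inequality and a union bound give a $z$ for which this average lies in $[-1/2,1/2]$ in each of the first $r$ rounds. Fix this $z$.

If $m\in j\mathcal A$ and $f_j\ne f_m$, then $s'_js_j$ and $z_jz_ms'_js_m$ are not both positive. Hence $|W_{jj}|\ge1$ or $|W_{jm}|\ge1$. Call such entries *large*. By (10), at least $hn/4$ rows contain a large entry in each round.

Suppose that paths using only large entries have reached all but $hn/40$ elements. Each column of $W$ has at most five nonzero entries, so these paths extend through at least $hn/8$ rows. After multiplication by $\mathcal B$, they again reach all but $hn/40$ elements. Some path therefore uses large entries in all $r$ rounds.

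Finally, distinct sequences in $(\mathcal A\times\mathcal B)^r$ give distinct reduced words. The corresponding integer matrices have entries at most exponential in $r$, so for small $c$ they remain distinct modulo $p$. This is Margulis's girth argument [18]. No other path has the same endpoints, and so no cancellation occurs. An entry of $\Phi(3r,0)$ has modulus at least $2^r$, and (3) gives $\|P_i(3r)\|\ge4^r\ge l^c$ for some $i$ when $l$ is large. ∎

## V. Conclusion

On graphs of bounded degree, sweepability decides whether centralized finite-time gain designs for the estimator (2) can be replaced by deterministic local ones, uniformly in network size and subsystem dimension and with a radius independent of the coupling strength. Asking only for bounded covariance leads to the same condition. Sweepable classes include all hereditarily hyperfinite classes and some that are not hyperfinite, and they exclude expanders.

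Two questions are left open. The general necessity proof uses online parameters and unbounded subsystem dimensions, and we do not know the exact condition when either is ruled out. We also do not know whether every class whose subgraphs contain no expander family is sweepable.

## VI. Appendix

**Proof of Lemma 1.** For part 1, put $\tau=1/(16p)$. Choose $Y_a$ with $\|Y_a-I\|\le\tau$ and $\operatorname{rank}(L_aM_a-Y_a)\le\kappa$. For square matrices, $I-UV$ and $I-VU$ have equal rank. Hence

$$
\operatorname{rank}(I-M_aY_a^{-1}L_a)=\operatorname{rank}(I-Y_a^{-1}L_aM_a)\le\kappa .
$$

Insert $M_aY_a^{-1}L_a$, $a=1,\dots,q-1$, between $L_0$ and $M_q$. This shows that $L_0M_q$ differs by a matrix of rank at most $(q-1)\kappa$ from

$$
(L_0M_1)Y_1^{-1}(L_1M_2)\cdots Y_{q-1}^{-1}(L_{q-1}M_q).
$$

Replace each $L_{a-1}M_a$ by a matrix within $\tau$ of $I$. This is a further change of rank at most $q\kappa$. The new product has at most $2p$ factors, each within $2\tau$ of $I$. Its distance from $I$ is at most $e^{4p\tau}-1<1/2$.

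For part 2, suppose that $X\Lambda$ and $X\Lambda'$ are both $(1/2,n/8)$-close. On a subspace of codimension at most $n/4$, both $\|X\Lambda v-v\|$ and $\|X\Lambda'v-v\|$ are at most $\|v\|/2$. This subspace contains no nonzero $v$ with $\Lambda v=-\Lambda'v$. So $\Lambda$ and $\Lambda'$ differ in at most $n/4$ entries. All such sign matrices lie in one Hamming ball of radius $n/4$, which has probability at most $e^{-n/8}$ by Hoeffding's inequality. ∎

**Proof of Proposition 1.** We use a result of Romero, Wrochna and Živný [13], as stated in [12, Proposition 3.1]. For every $\epsilon>0$ there is $s$ such that each $G\in\mathcal G$ has a random vertex set which contains any given vertex with probability at most $\epsilon$, and whose removal leaves components of at most $s$ vertices.

These components and the removed single vertices form a random partition into connected sets. It cuts each edge with probability at most $2\epsilon$. Let $p_U$ be the probability that $U$ is a part, so that $\sum_{U\ni i}p_U=1$ for every $i$.

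To remove long-range dependence, we resample as in the rounding of Kleinberg and Tardos [19]. Give each $U$ an independent exponential clock of rate $p_U$. Each vertex selects the first set to ring among those that contain it, and vertices with the same selection form a cluster. Cluster diameters are at most $s$.

Two adjacent vertices select different sets only if the first set to ring that contains either of them contains just one. This has probability at most $4\epsilon$. With $b=\Delta^{R+1}$, a vertex therefore fails to be $R$-interior with probability at most $4b\epsilon$.

Take $T$ independent partitions of this kind. Let $\mathcal E_i$ be the event that some $R$-trail starting at $i$ fails to be interior more than $\phi T$ times. Choose $\epsilon$ so that $2b(4b\epsilon)^\phi\le1/(2b^2)$, which fixes $s$. A union bound over trails and sets of indices gives

$$
\Pr(\mathcal E_i)\le(2b)^T(4b\epsilon)^{\phi T}\le(2b^2)^{-T}.
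$$

The event $\mathcal E_i$ depends only on clocks of sets that meet $B(i,RT)$. It is mutually independent of the events $\mathcal E_j$ with $d(i,j)>2RT+s$, and at most $b^{2T+s}$ events remain. Choose $T$ with $eb^s2^{-T}\le1$. The local lemma gives partitions for which no $\mathcal E_i$ occurs. They form the required sweep, with $D=s$. ∎
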